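\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bethe}[1]{\big[\!\big[\,#1\,\big]\!\big]}

\begin{document}

\title{Clusters of optimal and quasi-optimal assignments\\
in the unsatisfiable phase of random satisfiability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structure of the ground states of random $K$-SAT is studied rigorously, for every $K\ge2$ and every fixed density above the threshold. The results also hold for any mixture of clause lengths $2,\dots,K$ with an extensive ground state energy. With probability bounded away from zero, the optimal assignments split into two classes, and a finite fraction of the $N$ variables is frozen to opposite values in the two. With probability at least $1-\epsilon$, there are at least $e^{cm}$ clusters with macroscopically conflicting frozen variables within $m$ violated clauses of the optimum. Here a cluster is the set of ground states after at most $m$ clauses have been added, $c>0$ depends on $\epsilon$ and on the densities, and $m$ may range from a large constant to order $N$. Both results come from level crossings: with probability at least $1-\epsilon$, the addition of a bounded number of random clauses reverses a linear number of backbone variables. In particular, the size of the backbone is not self-averaging. These statements establish the main qualitative features of the picture of the unsatisfiable phase proposed by Biroli, Monasson and Weigt.

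\medskip\noindent PACS Numbers: 05.20, 64.60, 75.10.Nr
\end{abstract}

\section{Introduction}

A random Boolean formula with many clauses cannot be satisfied, and one looks instead for the assignments that violate the fewest clauses. The variables taking the same value in all these ground states form the \emph{backbone}, whose size was proposed in \cite{nature} as the order parameter of the SAT-UNSAT transition. The backbone depends on the exact minimizers of an integer-valued energy. It is therefore sensitive to energy differences of order one, whereas thermodynamic methods only control the energy up to $o(N)$.

The model is the following. Fix $K\ge2$ and densities $\alpha_2,\dots,\alpha_K\ge0$ with sum $\alpha>0$. A \emph{random clause} has length $k$ with probability $\alpha_k/\alpha$, and its literals are independent and uniform among the $2N$ literals on $x_1,\dots,x_N$. The formula $F$ consists of a Poisson number, with mean $\alpha N$, of independent random clauses. This includes $K$-SAT and $2+p$-SAT. For any formula $G$, the ground state energy $E(G)$ is the least number of violated clauses, and the backbone $W(G)$ is the set of literals true in all optimal assignments. Two partial assignments, viewed as sets of literals, are compared through their \emph{conflict}
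\begin{equation}
\kappa(W,W')=\frac1N\,\#\{\ell\in W:\ \bar\ell\in W'\},
\end{equation}
which is the fraction of variables that they fix to opposite values. Our only assumption is
\begin{equation}\label{unsat}
e:=\liminf_{N\to\infty}\frac1N\,\EE\,E(F)>0 .
\end{equation}
For $K$-SAT with $K\ge3$, the threshold $\alpha_c(K)$ exists \cite{carenini}, and (\ref{unsat}) holds for every $\alpha>\alpha_c(K)$ \cite[Theorem 1.1]{panchenko}. It also holds whenever $\alpha_2>1$ \cite{cghs}. This covers all densities above the threshold for 2-SAT, and for $2+p$-SAT with $p\le2/5$ \cite{akkk}.

Biroli, Monasson and Weigt \cite{bmw} described this phase by a variational calculation with replica symmetry breaking (RSB), going beyond the replica symmetric (RS) theory of \cite{mz}. Two predictions stand out in their picture. First, the ground states form clusters at distances of order $N$. Besides the backbone there is thus a second macroscopic group of frozen variables, whose values depend on the cluster. Second, the number of quasi-optimal clusters grows exponentially with their excitation energy, and these clusters can take over when $O(1)$ clauses are added. Such level crossings and an exponential density of states later became the postulates of the zero temperature cavity method \cite{mp,mez}.

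Rigorous work on clusters has mostly concerned the satisfiable phase. Clustering is known there for $K\ge8$ \cite{clustering}, and the condensation threshold has been determined for large $K$ \cite{hly}. In the UNSAT phase, the energy density of $K$-SAT is now known to be given by the M\'ezard--Parisi formula \cite[Theorem 2.2]{panchenko}. That formula does not by itself say whether replica symmetry is broken, nor does it describe exact ground states. For regular NAE-SAT with large $K$, the one-step value of the energy is known to fail in a range of densities \cite{bsz}. For fully connected Gaussian models, many distant states are known to exist close to the ground state \cite{valleys}, in energy windows that grow with $N$. The sensitivity of the backbone to a few clauses has been studied numerically on satisfiable instances \cite{sgs}. To our knowledge, neither prediction of \cite{bmw} had been proved for any $K$.

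We prove the following results. All constants may depend on the densities $\alpha_k$.

\begin{theorem}[optimal assignments]\label{t:split}
Assume (\ref{unsat}). There is $c>0$ such that, for all large $N$, the following holds with probability at least $c$. The variable $x_1$ takes both values among the optimal assignments of $F$. Moreover, there are at least $cN$ variables each of which equals $x_1$ in all optimal assignments, or equals $\bar x_1$ in all of them. In particular, the optimal assignments split into two non-empty classes at Hamming distance at least $cN$.
\end{theorem}

\begin{theorem}[quasi-optimal clusters]\label{t:mult}
Assume (\ref{unsat}) and let $\epsilon>0$. There is $c>0$ such that, for all large $N$ and each integer $m$ with $1/c\le m\le\alpha N$, the following holds with probability at least $1-\epsilon$. There are at least $e^{cm}$ families $B_i$, of at most $m$ clauses each, such that
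\[
\kappa\big(W(F+B_i),W(F+B_j)\big)\ge c\qquad\text{for all }i\ne j .
\]
\end{theorem}

Every ground state of $F+B_i$ violates at most $E(F)+m$ clauses of $F$. We call the set of these ground states a quasi-optimal cluster. It matters that the clusters are told apart by \emph{frozen} variables. Exponentially many distant ground states can always be produced by flipping isolated variables, so distance alone carries no information. See \cite{km} for the related difficulty of detecting RSB in models with discrete energies.

Let $F_0=F$, and let $F_{t+1}$ be obtained from $F_t$ by adding a random clause. Write $\kappa_{s,t}=\kappa(W(F_s),W(F_t))$.

\begin{theorem}[level crossings]\label{t:cross}
Assume (\ref{unsat}) and let $\epsilon>0$. There are an integer $n$ and $c>0$ such that, for all large $N$,
\[
\PP\Big(\max_{0\le s<t\le n}\kappa_{s,t}\ge c\Big)\ge1-\epsilon .
\]
This holds uniformly when all densities are multiplied by a common factor in $[1,2]$. Moreover, $\liminf_{N}{\rm Var}\big(|W(F)|/N\big)>0$.
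\end{theorem}

Section II collects elementary facts on the addition of clauses and recalls the variational bounds. In Section III we show that under (\ref{unsat}) no RS trial distribution, even one with non-integer fields, gives the true energy. In Section IV we show that a formula without level crossings would have an RS energy, which proves Theorem~\ref{t:cross}. Section V shows that level crossings cannot be sustained by a few clusters, and deduces Theorems~\ref{t:mult} and~\ref{t:split}. The resulting picture and its limits are discussed in Section VI. Two calculations are left to the appendices.

\section{Energy shifts and variational approach}

\subsection{Adding a clause}

Formulae are multisets of clauses, and a literal is identified with the corresponding unit clause. A literal $\ell$ is \emph{blocked} in $G$ if $\bar\ell\in W(G)$. A clause is blocked if all its literals are. A clause $a$ is blocked exactly when no optimal assignment satisfies it, so
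\begin{equation}\label{shift}
E(G+a)-E(G)=\one\{a\text{ is blocked in }G\}.
\end{equation}
A family $D$ of clauses is \emph{free} in $G$ if $E(G+D)=E(G)$. The ground states of $G+D$ are then ground states of $G$, so $W(G+D)\supset W(G)$. If instead a clause $a$ is blocked, every ground state of $G$ remains optimal, and $W(G+a)\subset W(G)$. We shall also use that
\begin{equation}\label{free}
D\text{ free in }G\ \text{ and }\ D'\text{ free in }G+D\quad\Longrightarrow\quad D'\text{ free in }G,
\end{equation}
which follows from $E(G)\le E(G+D')\le E(G+D+D')$.

\subsection{Invariance properties of the ensemble}

A Poisson family $B$ of random clauses, of mean size $M$, satisfies Mecke's formula
\[
\EE\sum_{a\in B}f(a,B-a)=M\,\EE f(a,B),
\]
where on the right $a$ is an independent random clause. We write $\approx$ between random objects whose laws are at total variation distance $o(1)$ as $N\to\infty$. For a set $V$ of variables, $F\setminus V$ is obtained by deleting the clauses that meet $V$; the variables themselves are kept.

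Let $p(G,\ell)\in[0,1]$ be a function of a formula and a literal, which may depend on $N$. Write $\|p(G)-p(G')\|$ for the average of $|p(G,\ell)-p(G',\ell)|$ over $\ell$. We call $p$ \emph{stable} if $\EE\|p(F+a)-p(F)\|\to0$ for a random clause $a$. The definition applies in particular to functions of $G$ alone.

\begin{lemma}\label{l:inv}
Let $j,n$ be fixed, and let $V$ consist of $n$ independent uniform variables.
\begin{enumerate}
\item[(i)] Let $B$ be a Poisson family of mean size $M\to\infty$. Let $a_1,\dots,a_j$ be independent clauses, independent of $B$, whose densities with respect to a random clause are uniformly integrable. Then $B+a_1+\dots+a_j\approx B$.
\item[(ii)] $F\setminus V\approx F$.
\item[(iii)] If $p$ is stable, then $\EE\|p(F\setminus V)-p(F)\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $a_1$ has density $\rho$, then $B+a_1$ has density $M^{-1}\sum_{a\in B}\rho(a)$ with respect to $B$. For every $C$, its $L^1$ distance from $1$ is at most $2\int\rho\,\one\{\rho>C\}+\sqrt{C/M}$. The general case follows by the triangle inequality.

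(ii) Put $\lambda=\sum_kk\alpha_k$, and let $I$ be the fraction of variables that occur in no clause. The density of $F\setminus V$ with respect to $F$ is $(e^\lambda I)^n+o(1)$, and $I\to e^{-\lambda}$ in probability.

(iii) Put the deleted clauses back at independent uniform times in $[0,1]$. Given $V$, the formula present at any fixed time has density at most $e^{n\lambda}$ with respect to $F$. A given clause meets $V$ with probability at most $nK/N$. The triangle inequality and Mecke's formula give
\[
\EE\|p(F\setminus V)-p(F)\|\le e^{n\lambda}\,\alpha nK\;\EE\|p(F+a)-p(F)\| .\qedhere
\]
\end{proof}

\subsection{Variational bounds}

The energy shifts of the cavity method are functions of \emph{inputs} $v\in[0,1]$. An input stands for the cost of requiring a literal to be true, truncated at the cost $1$ of a violation. The clause shift $X_k$ is the minimum of $k$ inputs. To define the site shift, take for each sign $\pm$ and each $k$ an independent Poisson$(k\alpha_k/2)$ number of \emph{terms}, each equal to the minimum of $k-1$ inputs of its own. Let $S^\pm$ be the sum of the terms of sign $\pm$, and put
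\[
X_0=\min(S^+,S^-),\qquad h=S^+-S^- .
\]
Here $h$ is the effective field. For any quantity $\Psi(X)$ built from a shift, we write
\[
\bethe{\Psi(X)}=\EE\,\Psi(X_0)-\sum_k(k-1)\alpha_k\,\EE\,\Psi(X_k).
\]
When the inputs are independent with law $\pi$, the RS energy is ${\cal B}(\pi)=\bethe{X}$. It is weakly continuous in $\pi$, and we set
\[
e_{rs}=\max_\pi{\cal B}(\pi)\ \ge\ {\cal B}(\delta_0)=0 .
\]

In a one-step trial, each input first receives an independent random law on $[0,1]$, called its survey, and is then drawn from that law. The surveys are identically distributed. Let $\EE_\omega$ denote the average over the second stage only. For every distribution of surveys and every $y>0$,
\begin{equation}\label{interp}
\frac1N\,\EE\,E(F)\ \ge\ \bethe{-y^{-1}\ln\EE_\omega e^{-yX}} .
\end{equation}
This is the zero temperature form of the bound of Franz and Leone and of Panchenko and Talagrand \cite{fl}. A short proof for our ensemble is given in Appendix~\ref{a:interp}.

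\section{The failure of replica symmetry}

\begin{proposition}\label{p:rs}
If $e>0$, then $e>e_{rs}$.
\end{proposition}

We may assume $e_{rs}>0$. The plan is to improve on the best RS trial by a small perturbation in (\ref{interp}), as was done for other models in \cite{toninelli,bsz}. The point here is that the required instability holds automatically, so that the maximizer need not be known.

\subsection{The optimal field distribution}

Let $\pi$ maximize ${\cal B}$, and put $q(s)=\pi((s,1])$ and $\xi(q)=\sum_k\alpha_kq^k$. The sums $S^\pm$ are compound Poisson variables. Their jump measure $\nu$ on $(0,1]$ is given by $\nu((s,1])=\xi'(q(s))/2$.

\begin{lemma}\label{l:fix}
The law of $\min(1,h^+)$ is $\pi$. In particular, $q\ge\PP(h>1)>0$ on $[0,1)$.
\end{lemma}

\begin{proof}
Put $\tilde q(s)=\PP(h>s)$. Since $e_{rs}>0$ we have $\nu\ne0$, and hence $\PP(h>1)>0$. Adding a jump $u$ to $S^-$ raises $X_0$ by $\min(u,h^+)$, and symmetrically for $S^+$. A variation $\delta\nu$ therefore changes $\EE X_0$ by
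\[
2\int_0^1\delta\nu((s,1])\,\tilde q(s)\,ds+O(\|\delta\nu\|_{TV}^2).
\]
The clause part of ${\cal B}$ equals $-\int_0^1[q\xi'(q)-\xi(q)]\,ds$. So the derivative of ${\cal B}$ along the segment from $\pi$ to the law of $\min(1,h^+)$ is $\int_0^1\xi''(q)(\tilde q-q)^2ds$. It cannot be positive. By right continuity, $q=\tilde q$ on $[0,s_0)$, where $s_0>0$ is the top of the support of $\pi$.

It follows that $\pi$ has an atom at $s_0$. If $s_0<1$, moving a mass $\delta$ from $s_0$ to $1$ changes ${\cal B}$ by $\xi'(\delta)\big[\int_{s_0}^1\tilde q\,ds+O(\delta)\big]$. This is positive for small $\delta$. Hence $s_0=1$.
\end{proof}

\subsection{An unstable direction}

Define on $[0,1)$ the bounded functions
\[
w(s)=\tfrac12\,\xi''(q(s)),\qquad g(s)=\int_{(s,1]}u\,\nu(du),\qquad\psi(s)=\frac{g(s)}{w(s)},
\]
and extend them by zero to the real line.

\begin{lemma}\label{l:unstable}
$\displaystyle{\cal D}_0:=\EE\int g(s)\,[\,g(s+h)+g(h-s)\,]\,ds-\int g(s)\psi(s)\,ds>0$.
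\end{lemma}

\begin{proof}
Mecke's formula, applied to the jumps of $S^\pm$, gives
\[
\EE[h;\,h>s]=\int u\,\big[\PP(h+u>s)-\PP(h-u>s)\big]\,\nu(du).
\]
For almost every $s$ the right side equals $\int u\,\PP(|h-s|<u)\,\nu(du)=\EE g(|h-s|)$. As $h$ is symmetric, this is $\EE[g(s+h)+g(h-s)]$ for almost every $s$.

Next, bound a minimum of $k-1$ inputs by the first of them, $v$. For $s\in[0,1)$ we get
\[
g(s)\le\sum_k\frac{k\alpha_k}2\,q(s)^{k-2}\,\EE[v;\,v>s]\le w(s)\,\EE[v;\,v>s].
\]
By Lemma~\ref{l:fix}, $\EE[v;\,v>s]=\EE[h;\,h>s]-\EE(h-1)^+$. Altogether,
\[
{\cal D}_0\ge\EE(h-1)^+\int g(s)\,ds>0.\qedhere
\]
\end{proof}

\subsection{A better one-step trial}

Let $\chi$ be a finite measure on intervals $I=[r,r')\subset[0,1]$. We call it \emph{admissible} if the measures it induces on $r$ and on $r'$ are bounded by a multiple of $\pi$. For small $\delta>0$ we then define a trial as follows. With weight $4\delta\,\chi(dI)$, the survey is uniform on the two endpoints of $I$. Otherwise it is a Dirac mass, whose position is distributed so that the mean survey is $\pi$. As $y\to0$, the right side of (\ref{interp}) is
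\begin{equation}\label{smally}
e_{rs}-\frac y2\,\bethe{{\rm Var}_\omega X}+O(y^2).
\end{equation}
Put $A(s,t)=\chi\{I:\,s,t\in I\}$ and $\Gamma(s,t)=w(\max(s,t))\,A(s,t)$. We show in Appendix~\ref{a:var} that
\begin{align}
\bethe{{\rm Var}_\omega X}&=-\delta^2\,{\cal D}(\chi)+O(\delta^3),\label{var}\\
{\cal D}(\chi)&=\EE\iint\Gamma(s,t)\,\big[\Gamma(s+h,t+h)+\Gamma(h-s,h-t)-A(s,t)\big]\,ds\,dt.\label{dchi}
\end{align}
It remains to find an admissible $\chi$ with ${\cal D}(\chi)>0$. The support of $h$ is the closed subgroup of $\mathbb R$ generated by the support of $\nu$, and $\nu$ has an atom at $1$. There are two cases.

\emph{The support is $d\mathbb Z$, with $1/d$ an integer.} Then $\pi$ has an atom at every point of $d\mathbb Z\cap[0,1]$, and $w,g,\psi$ are constant on the cells $[jd,(j+1)d)$. Let $\chi$ give weight $\psi(jd)$ to the $j$-th cell. This measure is admissible, and ${\cal D}(\chi)=d\,{\cal D}_0>0$.

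\emph{The support is $\mathbb R$.} Let $\chi_d$ give weight $\psi(r)\,dr$ to $[r,r+d)$, for $0<r<1-d$. Then $A(s,t)=0$ when $|t-s|\ge d$. The functions $w$ and $\psi$ are continuous outside a countable set. So, for $|\tau|<1$ and almost every $s$, as $d\to0$,
\[
d^{-1}A(s,s+d\tau)\to(1-|\tau|)\,\psi(s),\qquad d^{-1}\Gamma(s,s+d\tau)\to(1-|\tau|)\,g(s).
\]
By bounded convergence, $d^{-3}{\cal D}(\chi_d)\to\frac23{\cal D}_0$. Fix $d$ such that ${\cal D}(\chi_d)>0$. Partition $[0,1]$ into finitely many much shorter intervals, each of which has positive mass under $\pi$. Replace every endpoint by a sample of $\pi$ conditioned on the short interval containing it. The resulting measure is admissible. Its kernel $A$ tends to that of $\chi_d$ in $L^2$ as the partition is refined, and (\ref{dchi}) is continuous in $L^2$.

In both cases we fix a small $\delta$ in (\ref{var}) and then a small $y$ in (\ref{smally}). This proves Proposition~\ref{p:rs}.\qed

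\section{Level crossings in the unsatisfiable phase}

We prove Theorem~\ref{t:cross} by contradiction. At positive temperature, the passage from replica symmetry to the Bethe formula is well understood \cite{cp}. Here the true energy shifts are integers, and they need not be additive even when there are no crossings. Real-valued additive fields will be obtained by averaging over time.

\subsection{Time-averaged fields}

Suppose that the first assertion fails in its uniform form. Then there is a sequence $N\to\infty$ along which, with probability at least $\epsilon$, all $\kappa_{s,t}$ in a growing time window are $o(1)$. We may assume that the densities converge along this sequence. Their limit satisfies (\ref{unsat}), and $e,e_{rs}$ now refer to it. We omit the dependence of the densities on $N$, which only contributes errors $o(1)$ below. We shall show that $e\le e_{rs}$.

Let $\ell,\ell'$ be independent uniform literals, and let $U_t,U'_t$ be the indicators that they are blocked in $F_t$. Along a subsequence, the array $(\kappa_{s,t},U_t,U'_t)$ converges in law. By Lemma~\ref{l:inv}(i), the limit is stationary in time. In the limit, let $Z_\infty$ be the indicator that all $\kappa_{s,t}$ vanish. Then $\EE Z_\infty\ge\epsilon$. A time shift can only increase $Z_\infty$ and preserves its law, so $Z_\infty$ is almost surely shift invariant.

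Choose $\delta_m\downarrow0$ avoiding the atoms of the limiting $\kappa_{s,t}$, and put
\[
Z_m(t)=\one\{\kappa_{s,s'}\le\delta_m\text{ for }t\le s<s'\le t+m\},\qquad\bar U_m(t)=\frac1m\sum_{s=t}^{t+m-1}U_s .
\]
In the limit array, $Z_m(t)\to Z_\infty$ as $m\to\infty$. By the ergodic theorem, $\bar U_m(t)$ also converges to a shift invariant variable. Both convergences hold in $L^1$, uniformly in $t$.

Let $M\to\infty$ with $N$, so slowly that $M\le N^{1/5}$ and that the joint law of the indicators $U_t,U'_t,Z_m(t)$, for $t,m\le M^3$, is within $o(1)$ of its limit in total variation. We call ${\cal H}=(F_t)_{t\le M^2}$ the \emph{history}. It determines
\[
Z=Z_{M^2}(0),\qquad v(\ell)=\frac1{M^2}\,\#\{t<M^2:\ \ell\text{ is blocked in }F_t\}.
\]
Let $T$ be an independent Poisson$(M)$ variable, and put $G=F_{M^2+T}$. Since $M^2=o(\sqrt N)$, we have $G\approx F$. Lemma~\ref{l:inv}(i), applied conditionally on the history, gives
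\begin{equation}\label{tilt}
({\cal H},\,G+a_1+\dots+a_j)\approx({\cal H},\,G).
\end{equation}
Here $j$ is fixed, and given ${\cal H}$ the clauses $a_i$ are independent of each other and of $G$. Their densities may depend on ${\cal H}$, provided they are uniformly integrable.

By the choice of $M$, the variables $Z$ and $v(\ell)$ are close in $L^1$ to $Z_m(M^2+T)$ and $\bar U_m(M^2+T)$, when $N\to\infty$ and then $m\to\infty$. We average these approximations over the clauses added after $G$. Setting
\[
v_m(G,\ell)=\frac1m\sum_{t<m}\PP\big(\ell\text{ is blocked in $G$ plus $t$ random clauses}\,\big|\,G,\ell\big),
\]
we obtain
\begin{equation}\label{epsm}
\eta_m:=\limsup_N\ \EE\,|v(\ell)-v_m(G,\ell)|\longrightarrow0\qquad(m\to\infty).
\end{equation}
In the same way, $Z$ is approximated by functions of $G$. Hence there are functions $z(G)$ and $p(G,\ell)$, with values in $[0,1]$, such that
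\begin{equation}\label{zp}
\EE\,|Z-z(G)|+\EE\,|v(\ell)-p(G,\ell)|\to0 .
\end{equation}
By (\ref{tilt}), this remains true with $G+a$ in place of $G$. So $z$ and $p$ are stable. Finally, for every fixed $t$,
\begin{equation}\label{nocross}
\lim_N\EE\,z(F)\ge\epsilon,\qquad\lim_N\EE\,[z(F)\,\kappa_{0,t}]=0 .
\end{equation}
For the second relation, replace $F$ by $G$ and $z(G)$ by $Z_m(M^2+T)$, and let $m\to\infty$.

Below, a statement holds \emph{typically} if the probability that it fails while $Z=1$ tends to zero.

\subsection{Ordering of the literals}

\begin{lemma}\label{l:order}
Typically, if $v(\ell)\le v(\ell')$ and $\ell$ is blocked in $G$, then $\ell'$ is blocked in $G$.
\end{lemma}

\begin{proof}
Fix $t$, and fix $k$ with $\alpha_k>0$. Let $x$ be a uniform variable and $H=F\setminus\{x\}$. Let $B$ consist of $t$ random clauses; these avoid $x$ with probability $1-o(1)$. Let $\beta$ be the fraction of literals blocked in $H$ but not in $H+B$. Let $\beta'$ be the fraction blocked in $H+B$ but not in $H$.

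Given $H,x,B$, the deleted clauses form a Poisson family. With probability at least $e^{-\lambda}(\alpha_k/2)^2(\beta\beta')^{k-1}$ there are exactly two of them, $x\vee a$ and $\bar x\vee a'$, where $a$ consists of $k-1$ literals of the first kind and $a'$ of $k-1$ literals of the second kind. By (\ref{shift}), we then have $x\in W(F)$ and $\bar x\in W(F+B)$. Using (\ref{nocross}) and Lemma~\ref{l:inv}(iii), we get $\EE[z(H)(\beta\beta')^{k-1}]\to0$. Hence $\EE[z(H)\beta\beta']\to0$.

Now $H\approx G$. So in the limit array, on $\{Z_\infty=1\}$, the pattern $(U_0,U'_0,U_t,U'_t)=(1,0,0,1)$ has probability zero. By stationarity and the symmetry between $\ell$ and $\ell'$, the sequence $Y_t=U_t-U'_t$ almost surely does not take both values $+1$ and $-1$ on that event.

Return to finite $N$, and suppose that the statement of the lemma fails. Then $Y_{M^2+T}=1$, so typically $Y_t\ge0$ for all $t<M^2$. The inequality $v(\ell)\le v(\ell')$ then forces $Y_t=0$ for all $t<M^2$. In a stationary sequence, the probability that a given time carries a $1$ while the preceding $M^2$ times do not is at most $M^{-2}$, because $M^2$ consecutive shifts of this event are disjoint. Summing over the first time in $[M^2,M^2+T]$ at which $Y=1$, we bound the probability of failure with $Z=1$ by $(M+1)/M^2+o(1)$.
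\end{proof}

By (\ref{tilt}), the lemma also holds after a fixed number of random clauses has been added to $G$. Order the literals by increasing $v$, breaking ties by a fixed rule, and let $a^\flat$ be the lowest literal of a clause $a$. In any of these formulae, a fresh random clause $a$ is typically blocked if and only if $a^\flat$ is.

\begin{lemma}\label{l:flat}
For fixed $i\le j$ and random clauses $a_1,\dots,a_j$, typically
\[
E(G+a_1^\flat+\dots+a_i^\flat+a_{i+1}+\dots+a_j)=E(G+a_1+\dots+a_j).
\]
\end{lemma}

\begin{proof}
We use induction on $i$, for all $j$ at once. Let $H$ be $G$ plus all the clauses except $a_{i+1}$. Let $H'$ be the same formula with $a_1,\dots,a_i$ replaced by their lowest literals. Apply the induction hypothesis with and without one more random clause. Typically $E(H)=E(H')$, and the additional clause is blocked in both formulae or in neither.

If a fraction $\beta$ of the literals is blocked in one given formula of the pair and not in the other, the additional clause distinguishes them with probability at least $\beta^K$. So a uniform literal typically has the same status in $H$ and $H'$, and this applies to each literal of $a_{i+1}$. Thus $a_{i+1}^\flat$ is typically blocked in $H'$ if and only if $a_{i+1}$ is blocked in $H$. We conclude by (\ref{shift}).
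\end{proof}

Conversely, the \emph{lift} of a literal $\ell$ is a random clause $a$ conditioned on $a^\flat=\ell$. If a fraction $r$ of the literals is at least as high as $\ell$, then $\PP(a^\flat=\ell\,|\,{\cal H})\ge r^{K-1}/(2N)$. Suppose that $\ell$ has density at most $L$ with respect to a uniform literal. Its lift then has density at most $Lr^{1-K}$, and has $r\le\delta$ with probability at most $L\delta$. These densities are uniformly integrable. So (\ref{tilt}) applies to independent lifts, and whatever holds typically for a fixed number of random clauses also holds typically for such lifts.

\subsection{Additivity of the energy shifts}

For a family $D$ of literals, put $f(D)=E(G+D)-E(G)$ and $p(G,D)=\sum_{\ell\in D}p(G,\ell)$.

\begin{lemma}\label{l:add}
Let $\ell_1,\dots,\ell_n$ be independent uniform literals, and let $D$ range over their $2^n$ subfamilies. Then
\[
\lim_{n\to\infty}\ \limsup_N\ \frac1n\,\EE\Big[z(G)\max_D|f(D)-p(G,D)|\Big]=0 .
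\]
\end{lemma}

\begin{proof}
By (\ref{zp}) we may replace $z,p$ by $Z,v$. By Lemma~\ref{l:flat} we may compute $f$ with every literal replaced by its lift.

Cut the ordered literals into $L$ consecutive classes whose sizes differ by at most one. Let $\bar v_c$ be the mean of $v$ on class $c$, and put $\bar v_0=0$ and $\bar v_{L+1}=1$. Draw $n$ independent reference literals uniformly from each class. For ${\bf n}=(n_1,\dots,n_L)$ with $\sum_c n_c\le n$, let $R({\bf n})$ consist of the first $n_c$ reference literals of each class $c$.

We first estimate $f(R({\bf n}))$. Let $\bar E_m(H)$ be the mean energy of $H$ plus $t$ random clauses, with $t$ uniform in $\{0,\dots,m-1\}$. Then $0\le\bar E_m-E\le m$. Let $a_1,a_2,\dots$ be the lifts of $R({\bf n})$, and put $H_i=G+a_1+\dots+a_i$. By (\ref{shift}) and Lemma~\ref{l:order},
\[
\EE\Big[Z\,\big|\bar E_m(H_i)-\bar E_m(H_{i-1})-v_m(H_{i-1},a_i^\flat)\big|\Big]\to0 .
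\]
By (\ref{tilt}) and (\ref{epsm}), $v_m(H_{i-1},a_i^\flat)$ is within $L\eta_m+o(1)$ of $v(a_i^\flat)$ in $L^1$. Given the history, the $v(a_i^\flat)$ are independent. Summing over $i$, we find
\[
\limsup_N\ \EE\Big[Z\,\Big|f(R({\bf n}))-\sum_cn_c\bar v_c\Big|\Big]\le m+nL\eta_m+\sqrt n .
\]
As $m$ is arbitrary, the left side is $o(n)$ for fixed $L$, uniformly in ${\bf n}$. Both terms in the difference are $1$-Lipschitz in ${\bf n}$. For every $\delta>0$, the vectors ${\bf n}$ admit a $\delta n$-net whose size does not depend on $n$. The bound $o(n)$ therefore still holds with the maximum over ${\bf n}$ inside the expectation.

Now let $D$ contain $n_c$ literals of class $c$. By Lemma~\ref{l:order}, exchanging one lift for a lift from a higher class typically does not lower the energy. There are finitely many possible exchanges, so this holds for all of them at once. Hence typically, for every $D$,
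\[
f\big(R(n_2,\dots,n_L,0)\big)\le f(D)\le f\big(R(0,n_1,\dots,n_{L-1})\big)+n_L .
\]
Up to the error already estimated, both $f(D)$ and $\sum_{\ell\in D}v(\ell)$ thus lie between $\sum_cn_c\bar v_{c-1}$ and $\sum_cn_c\bar v_{c+1}$. The gap between these sums is largest when $D$ is the whole sample. Its mean is then at most $2n/L+o(1)$. We let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{The energy in the absence of crossings}

Let $V$ consist of $n$ independent uniform variables, and put $H=F\setminus V$. Outside an event of probability $o(1)$, each deleted clause has exactly one literal on $V$. We call its other literals \emph{outer}. With the same precision, each literal on $V$ lies in Poisson$(k\alpha_k/2)$ deleted clauses of length $k$, and the outer literals are uniform, all independently of each other and of $H$. The exceptional event is negligible below, because the number of deleted clauses is bounded in $L^2$.

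Choose an optimal assignment $\sigma$ of $F$ without looking at $V$. Let $n_\sigma$ be the number of deleted clauses that it violates. Let $D_\sigma$ be the family of outer literals that it makes true. Evaluating $\sigma$ on $H+D_\sigma$ gives
\[
E(F)\ge n_\sigma+E(H+D_\sigma).
\]
In the other direction, give values to the variables of $V$, and select one outer literal in each deleted clause that these values do not satisfy. Make these choices so that the selected family $D_*$ minimizes $p(H,D_*)$. Then
\[
E(F)\le E(H+D_*).
\]
Let $\pi_H$ be the law of $p(H,\ell)$ for uniform $\ell$, and let $\EE_{\pi}$ denote the mean of a shift with inputs of law $\pi$. Given $H$, the mean of $p(H,D_*)$ is $n\,\EE_{\pi_H}X_0+o(1)$. Since $H\approx G$, Lemma~\ref{l:add} applies to the outer literals, whose number has mean $O(n)$. It covers $D_\sigma$ and $D_*$ simultaneously, and gives
\begin{equation}\label{site}
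\EE\big[z(H)\,\big(n_\sigma+p(H,D_\sigma)\big)\big]\le n\,\EE\big[z(F)\,\EE_{\pi_F}X_0\big]+o(n).
\end{equation}
Here $N\to\infty$ is taken before $n\to\infty$.

On the left we may replace $z(H)$ by $z(F)$, by Lemma~\ref{l:inv}(iii). For an outer literal $\ell$ of a clause $a$, we may also replace $p(H,\ell)$ by $p(F-a,\ell)$. Indeed, by Mecke's formula the total expected error is at most $O(n)\,\EE\|p(F\setminus V)-p(F)\|$, which tends to zero with $N$. We can now average over $V$ at fixed $F$. The left side of (\ref{site}) becomes, up to $o(1)$,
\[
\frac nN\,\EE\Big[z(F)\sum_{a\in F}\Big(|a|\,\one\{\sigma\text{ violates }a\}+(|a|-1)\sum_{\ell\in a\text{ true in }\sigma}p(F-a,\ell)\Big)\Big].
\]
Since $0\le p\le1$, the term of each clause $a$ is at least
\[
\one\{\sigma\text{ violates }a\}+(|a|-1)\min_{\ell\in a}p(F-a,\ell).
\]
The indicators add up to $E(F)$. The minima are summed with Mecke's formula and the stability of $z$, and give the clause part of ${\cal B}(\pi_F)$. Dividing by $n$ and letting $n\to\infty$, we arrive at
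\[
\frac1N\,\EE\,[z(F)E(F)]\le\EE\,[z(F)\,{\cal B}(\pi_F)]+o(1)\le e_{rs}\,\EE\,z(F)+o(1).
\]
By (\ref{shift}) and the Poincar\'e inequality for Poisson families, ${\rm Var}\,E(F)\le\alpha N$. Together with $\EE z(F)\ge\epsilon-o(1)$, this yields $e\le e_{rs}$, contradicting Proposition~\ref{p:rs}. The first assertion of Theorem~\ref{t:cross} is proved.

For the last assertion, put $b_t=|W(F_t)|/N$. Two consecutive backbones are nested, so $\kappa_{s,t}\le\sum_{j<n}|b_{j+1}-b_j|$ for $s<t\le n$. Suppose that ${\rm Var}\,b_0\to0$ along a subsequence. As $F_j\approx F$, each $b_j-\EE b_0$ then tends to zero in probability, and so does each $\kappa_{s,t}$. This contradicts the first assertion.\qed

\section{Multiplicity of clusters}

Let $B$ be a Poisson family of mean size $m$. We call a fixed formula $F$ \emph{$(m,n,c)$-crossing} if, for some $t\le n$ and a family $Y$ of $t$ further random clauses,
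\begin{equation}\label{crossing}
\EE_{B,Y}\ \kappa\big(W(F+B),W(F+B+Y)\big)\ge c .
\end{equation}

\begin{lemma}\label{l:crossing}
Assume (\ref{unsat}) and let $\epsilon>0$. There are $n$, $m_0$ and $c>0$ such that, for all large $N$ and $m_0\le m\le\alpha N$, the random formula $F$ is $(m,n,c)$-crossing with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t:cross} to $F+B$ with $\epsilon/2$, and call its constants $n,c'$. By Markov's inequality, with probability at least $1-\epsilon$ the event of that theorem has conditional probability at least $1/2$ given $F$. Some pair of times $s<t\le n$ then has conditional mean conflict at least $c'/(2n^2)$. Adding $s$ random clauses changes the law of $B$ by $O(n/\sqrt m)$ in total variation. So $c=c'/(4n^2)$ works when $m$ is large.
\end{proof}

\subsection{Crossings require many backbones}

We identify an assignment $\sigma$ with its set of true literals. Given $\gamma>0$, a set ${\cal S}$ of assignments \emph{covers} $W$ if $\kappa(\sigma,W)\le2\gamma$ for some $\sigma\in{\cal S}$. The next statement holds for arbitrary formulae, and its constants do not depend on $N$.

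\begin{proposition}\label{p:cover}
Given $n$ and $c>0$, there is $\gamma>0$ such that for every large integer $m$ there is $\theta>0$ with the following property. Let $F$ be $(m,n,c)$-crossing, and let $|{\cal S}|\le e^{2\gamma^2m}$. Then, for some $i\le3m$, the backbone of $F$ plus $i$ random clauses fails to be covered by ${\cal S}$ with probability at least $\theta$.
\end{proposition}

The idea is as follows. A cover allows one to add a clause that costs nothing at present but, because of crossings, may cost something later. This raises the expected cost of the next clauses. If the cover is small, however, the added clause hardly changes the law of $B$, so that this expected cost cannot rise.

\begin{proof}
Let $\gamma\le1/12$, and suppose that all these probabilities are below $\theta$. Fix $k$ with $\alpha_k>0$. Let $A_\sigma$ be the set of $k$-clauses all of whose literals are true in $\sigma$. A \emph{$\sigma$-clause} is a uniform element of $A_\sigma$. Its law $\rho_\sigma$ has density $\Lambda\one_{A_\sigma}$ with respect to a random clause, where $\Lambda=2^k\alpha/\alpha_k$. In a formula with backbone $W$, it is blocked with probability $\kappa(\sigma,W)^k$.

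Let $P_j(\sigma,B)$ be the probability that $j$ independent $\sigma$-clauses form a free family in $F+B$. Put
\[
\Sigma_j(B)=\sum_{\sigma\in{\cal S}}P_j(\sigma,B),\qquad J=\lfloor\gamma m\rfloor,\qquad\zeta=\tfrac12(1-3\gamma)^J .
\]
Call $B$ \emph{good} if $P_J(\sigma,B)\ge\zeta$ for some $\sigma\in{\cal S}$.

\medskip\noindent\emph{Step 1: $B$ is good with probability at least $1-\gamma$.}
Fix a family $B$ that is not good, with $|B|\le2m$. Suppose that $D$ is free in $F+B$ and that $W(F+B+D)$ is covered by $\sigma$. Add $\sigma$-clauses one by one. Stop when one is blocked, or when the backbone has gained more than $\gamma N$ literals, or after $J$ clauses.

Before we stop, the conflict of $\sigma$ with the current backbone is at most $3\gamma$. So with probability at least $2\zeta$ no clause is blocked. By (\ref{free}), the probability of adding $J$ clauses with none blocked is at most $P_J(\sigma,B)<\zeta$. With probability at least $\zeta$ we therefore obtain a larger free family $D$, whose backbone has gained more than $\gamma N$ literals.

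Start from $D=\emptyset$ and repeat this as long as the backbone is covered. Fewer than $1/\gamma$ such gains are possible. So with probability at least $\zeta^{1/\gamma}$ we reach an uncovered backbone with $|D|\le J/\gamma\le m$. Each clause was drawn with conditional density at most $\Lambda$. Hence
\[
\sum_{i=0}^m\PP\big(\text{the backbone of $F+B$ plus $i$ random clauses is uncovered}\,\big|\,B\big)\ge\zeta^{1/\gamma}\Lambda^{-m}.
\]
Averaging over $B$, we see that $B$ fails to be good with probability at most
\[
(m+1)\,\theta\,\Lambda^m\zeta^{-1/\gamma}+\PP(|B|>2m).
\]
This is below $\gamma$ for large $m$ and a suitable $\theta$.

\medskip\noindent\emph{Step 2: a rule for choosing $\sigma$.}
For good $B$ and large $m$,
\[
\sum_{j<J}\Big(1-\frac{\Sigma_{j+1}(B)}{\Sigma_j(B)}\Big)\le\ln\frac{\Sigma_0(B)}{\Sigma_J(B)}\le\ln\frac{|{\cal S}|}\zeta\le2\gamma^2m+\ln2+4\gamma J\le7\gamma J .
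\]
So there is $j<J$ with $\EE[\Sigma_{j+1}/\Sigma_j]\ge1-8\gamma$, where $0/0=0$. Put $\mu(\sigma|B)=P_j(\sigma,B)/\Sigma_j(B)$, and take $\mu$ uniform when $\Sigma_j(B)=0$. Consider three measures on triples $(B,\sigma,a)$:
\begin{align*}
Q_1&=\PP(dB)\,\rho_\sigma(da)\,\mu(\sigma|B),\\
Q_2&=\PP(dB)\,\rho_\sigma(da)\,\mu(\sigma|B+a),\\
Q&=\PP(dB)\,\rho_\sigma(da)\,\one\{a\text{ is free in }F+B\}\,P_j(\sigma,B+a)/\Sigma_j(B).
\end{align*}
The first is a probability measure. The mass of $Q$ is $\EE[\Sigma_{j+1}/\Sigma_j]\ge1-8\gamma$. If $a$ is free in $F+B$, then (\ref{free}) gives $P_j(\sigma',B+a)\le P_j(\sigma',B)$ for every $\sigma'$. Applying this to the numerator and to the denominator in turn, we get $Q\le Q_1$ and $Q\le Q_2$.

\medskip\noindent\emph{Step 3: the cost of the next clauses.}
Take $Y$ as in (\ref{crossing}), and put
\[
\phi(B)=\EE_Y\,[E(F+B+Y)-E(F+B)]\in[0,n].
\]
If $a$ is free in $F+B$, then by (\ref{shift})
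\begin{equation}\label{phi}
\phi(B+a)-\phi(B)=\PP_Y(a\text{ is blocked in }F+B+Y).
\end{equation}
Let $N_\sigma$ be the number of clauses of $B$ in $A_\sigma$. It is Poisson with mean $m/\Lambda$. Mecke's formula gives
\[
\int\phi(B+a)\,dQ_2=\EE\Big[\phi(B)\sum_\sigma\mu(\sigma|B)\,\frac{\Lambda N_\sigma}m\Big].
\]
We have $\EE e^{\gamma(N_\sigma-m/\Lambda)}\le e^{\gamma^2m}$. By Jensen's inequality, for large $m$,
\[
\EE\max_{\sigma\in{\cal S}}(N_\sigma-m/\Lambda)^+\le\gamma^{-1}\ln\big(1+|{\cal S}|e^{\gamma^2m}\big)\le4\gamma m .
\]
Consequently
\[
\int\phi(B+a)\,dQ\le\EE\phi+4\Lambda\gamma n,\qquad\int\phi(B)\,dQ\ge\EE\phi-8\gamma n .
\]
Subtract these inequalities and use (\ref{phi}). Recall also that $Q_1-Q$ has mass at most $8\gamma$. Under $Q_1$, with $Y$ independent, the clause $a$ is thus blocked in $F+B+Y$ with probability at most $(4\Lambda+16)\gamma n$. It is blocked in $F+B$ with probability at most $8\gamma$.

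These probabilities are the means of $\kappa(\sigma,W)^k$ for the two backbones in (\ref{crossing}). Since $\sigma$ assigns every variable, $\kappa(W,W')\le\kappa(\sigma,W)+\kappa(\sigma,W')$. It follows that
\[
c\le2\,\big[(4\Lambda+16)\gamma n\big]^{1/k},
\]
which is false for small $\gamma$.
\end{proof}

\subsection{Quasi-optimal clusters}

We prove Theorem~\ref{t:mult}. Put $m'=\lfloor m/3\rfloor$. By Lemma~\ref{l:crossing}, with probability at least $1-\epsilon$ the formula $F$ satisfies the hypothesis of Proposition~\ref{p:cover} with $m'$ in place of $m$. Let ${\cal W}$ be the set of backbones $W(F+B)$ with $|B|\le3m'$. Call a subset of ${\cal W}$ \emph{separated} if its pairwise conflicts are at least $\gamma^2$. Suppose that all separated subsets have fewer than $e^{\gamma^3m'}$ elements. We shall construct a small cover of ${\cal W}$. This passage from partial to total assignments is a form of the disambiguation problem of \cite{ahhm}.

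For each set $V$ of variables, consider the members of ${\cal W}$ that have more than $\gamma N$ variables outside $V$. Fix a maximal separated subset ${\cal R}_V$ of them. Given $W\in{\cal W}$, start from $V=\emptyset$. As long as $W$ has more than $\gamma N$ variables outside $V$, maximality provides $R\in{\cal R}_V$ with $\kappa(R,W)<\gamma^2$. Assign the variables of $R$ outside $V$ according to $R$, and add them to $V$.

This stops after fewer than $1/\gamma$ rounds. Set the remaining variables to true. The resulting assignment $\sigma$ satisfies
\[
\kappa(\sigma,W)\le\gamma^{-1}\gamma^2+\gamma=2\gamma .
\]
It is determined by the sequence of choices of $R$. For large $m'$, there are at most $(e^{\gamma^3m'}+1)^{1/\gamma}\le e^{2\gamma^2m'}$ such sequences. We have covered all of ${\cal W}$, contrary to Proposition~\ref{p:cover}. So there is a separated subset with at least $e^{\gamma^3m'}$ elements. Theorem~\ref{t:mult} follows for any sufficiently small $c\le\gamma^3/4$.\qed

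\subsection{Optimal assignments}

We prove Theorem~\ref{t:split}. The energy is an integer, so there are too few energy levels for conflicting clusters to avoid ties. A single variable can then select between two tied clusters.

Let $H=F\setminus\{x\}$, with $x$ uniform. Apply Lemma~\ref{l:crossing} with $\epsilon=1/2$. Fix $m$ so large that Proposition~\ref{p:cover} applies and $3m+1\le e^{2\gamma^2m}$. Since $H\approx F$, the formula $H$ satisfies the hypothesis of that proposition with probability at least $1/3$. Condition on such an $H$ and on $x$.

Let $B$ be a list of random clauses whose length is uniform in $\{0,\dots,3m\}$. Its cost $u(B)=E(H+B)-E(H)$ takes at most $3m+1$ values. For a variable $x_i$, let $P_u^+(i)$ be the probability that $u(B)=u$ and $x_i\in W(H+B)$. Define $P_u^-(i)$ in the same way with $\bar x_i$. Let $\sigma_u$ give each variable the value corresponding to the larger of the two. Proposition~\ref{p:cover}, applied to ${\cal S}=\{\sigma_u\}$, yields
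\[
\frac1N\sum_{u,i}\min\big(P_u^+(i),P_u^-(i)\big)=\EE\,\kappa\big(\sigma_{u(B)},W(H+B)\big)\ge\frac{2\gamma\theta}{3m+1}.
\]
Let $B'$ be an independent copy of $B$. By the Cauchy--Schwarz inequality,
\[
\EE\big[\kappa\big(W(H+B),W(H+B')\big);\ u(B)=u(B')\big]=\frac2N\sum_{u,i}P_u^+(i)P_u^-(i)\ge2c_1,
\]
where $c_1=(2\gamma\theta)^2/(3m+1)^3$. So with probability at least $c_1-o(1)$, the lists $B,B'$ avoid $x$, have equal costs, and produce backbones with conflict at least $c_1$.

Choose a ground state of $H+B$. Delete one literal from each clause of $B$, in such a way that every clause satisfied by this ground state remains satisfied. This is possible because clauses have length at least two. The shortened list $D$ satisfies $E(H+D)=E(H+B)$. Every ground state of $H+D$ is a ground state of $H+B$, so $W(H+D)\supset W(H+B)$. Shorten $B'$ to $D'$ in the same way. Then $D,D'$ avoid $x$, and
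\begin{equation}\label{tie}
E(H+D)=E(H+D'),\qquad\kappa\big(W(H+D),W(H+D')\big)\ge c_1 .
\end{equation}
There are at most $K^{6m}$ choices for the deleted positions. Given the clause lengths, each fixed choice leaves independent uniform literals. So if we simply delete the first literal of every clause, the resulting lists avoid $x$ and satisfy (\ref{tie}) with probability at least $K^{-6m}c_1/2$, for large $N$.

We now put back the clauses of $F$ that contain $x$. Those with first literal $x$, and those with first literal $\bar x$, form independent Poisson families of mean size $\alpha/2$. Their remainders are distributed as random clauses with the first literal deleted. Every pair of sizes in $\{0,\dots,3m\}^2$ has probability bounded below. Independently, no other clause contains $x$ with probability at least $e^{-\lambda}$. So, with probability bounded below uniformly in $N$,
\[
F=H+\{x\vee a:\ a\in D\}+\{\bar x\vee a:\ a\in D'\}
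\]
for some $D,D'$ that avoid $x$ and satisfy (\ref{tie}).

On this event both values of $x$ are optimal. The ground states of $F$ with $x$ false are ground states of $H+D$, and those with $x$ true are ground states of $H+D'$. At least $c_1N$ variables are constant on each class, with opposite values on the two. By symmetry we may take $x=x_1$.\qed

\section{Discussion and conclusion}

\subsection{Picture of the unsatisfiable phase}

The results above hold at every density with an extensive ground state energy, so that for $K$-SAT there is no replica symmetric window above the threshold. Theorem~\ref{t:split} exhibits the second group of frozen variables of \cite{bmw} among exact ground states, on a finite fraction of the instances. On these instances, no sequence of moves of $o(N)$ variables leads from one class to the other through optimal assignments. Theorem~\ref{t:mult} gives an exponential lower bound on the number of quasi-optimal clusters, from excitation energies of order one up to extensive ones. All of this applies to 2-SAT as well as to 3-SAT.

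One feature of the usual picture has to be revised. By Theorem~\ref{t:cross}, the backbone fraction at a fixed density satisfying (\ref{unsat}) keeps fluctuating from sample to sample as $N\to\infty$. It should be described by a distribution, and a single value measured in simulations can only be an average.

\subsection{Perspectives}

Our constants come from a compactness argument and are not explicit. We say nothing about their behavior as the threshold is approached. We have also not proved an upper bound on the multiplicity, or the existence of energy barriers between the clusters of Theorem~\ref{t:mult}.

It would be natural to identify the growth rate in Theorem~\ref{t:mult} with a Parisi parameter of the variational formula \cite{panchenko}, and to find the limiting law of the backbone fraction. One may also ask whether the optimal assignments split into arbitrarily many classes with positive probability. Deciding whether clusters are themselves organized in clusters, a possibility raised in \cite{bmw}, would require an analysis of the one-step optimum similar to that of Section III.

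\appendix

\section{The one-step bound at zero temperature}\label{a:interp}

We use the interpolation of \cite{fl}, working directly with ground state energies as in \cite{am}. For $t\in[0,1]$ and each $k$, consider an energy function made of three independent Poisson families:
\begin{itemize}
\item random $k$-clauses, in mean number $t\alpha_kN$;
\item penalties, in mean number $(1-t)k\alpha_kN$, each equal to the minimum of $k-1$ fresh inputs and paid when its own uniform literal is false;
\item constants, in mean number $t(k-1)\alpha_kN$, each equal to the minimum of $k$ fresh inputs.
\end{itemize}
Let $E_t(\omega)$ be its minimum, and put $\Phi(t)=-y^{-1}\EE\ln\EE_\omega e^{-yE_t(\omega)}$. At $t=0$ the variables decouple. At $t=1$ we recover $F$, plus the constants. So (\ref{interp}) is the inequality $\Phi(1)\ge\Phi(0)$.

Let $c_\omega(\ell)$ be the cost of forcing $\ell$ to be true, truncated at $1$. Adding a clause, a penalty or a constant raises the minimum by an amount $\Delta$ equal, respectively, to
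\[
\min\big(c_\omega(\ell_1),\dots,c_\omega(\ell_k)\big),\qquad\min\big(c_\omega(\ell_1),v_2,\dots,v_k\big),\qquad\min(v_1,\dots,v_k).
\]
The corresponding change of $\Phi$ is $y^{-1}\sum_{r\ge1}r^{-1}\EE\langle1-e^{-y\Delta}\rangle^r$. Here $\langle\cdot\rangle$ averages over the new inputs, and over $\omega$ with weight proportional to $e^{-yE_t(\omega)}$.

Write $1-e^{-y\Delta}=\int_0^1ye^{-ys}\one\{\Delta>s\}\,ds$, and expand the $r$-th power with replicas $(\omega_j,s_j)$, $j\le r$. For fixed replicas put
\[
b=\PP_\ell\big(c_{\omega_j}(\ell)>s_j\text{ for all }j\big),\qquad b'=\EE\prod_j\rho\big((s_j,1]\big),
\]
where $\rho$ is a random survey. Then $\Phi'(t)$ is an integral, against a positive measure, of
\[
\sum_k\alpha_k\big[b^k-k\,b\,b'^{\,k-1}+(k-1)\,b'^{\,k}\big].
\]
Each bracket is non-negative by convexity.

\section{Expansion around the replica symmetric trial}\label{a:var}

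We derive (\ref{var}) and (\ref{dchi}). Two independent samples from the same random survey have joint law
\[
\pi_{\rm diag}-\delta\int\chi(dI)\,(\delta_{r'}-\delta_r)\otimes(\delta_{r'}-\delta_r),
\]
where $\pi_{\rm diag}$ is the law of $(v,v)$ for $v\sim\pi$, and $\delta_r$ is the Dirac mass at $r$. Let $\partial_iX$ be the change of $X$ when input $i$ moves from the left to the right endpoint of its own interval. We call such an input \emph{marked}. Expanding the product law over all inputs gives
\[
\EE\,{\rm Var}_\omega X=\delta\,\EE\sum_i(\partial_iX)^2-\delta^2\,\EE\sum_{i<j}(\partial_i\partial_jX)^2+O(\delta^3).
\]
On the right, the intervals are integrated against $\chi$, and unmarked inputs have law $\pi$. The remainder is controlled because a $j$-fold difference is at most $2^j$, and the number of inputs has all exponential moments.

\emph{Marks in a single term.} Single out a term of $X_0$ with $k-1$ inputs. Such terms have total intensity $k\alpha_k$. As a function of these inputs, $X_0$ is a constant plus
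\[
\min\big(v_1,\dots,v_{k-1},\min(1,h^+)\big),
\]
where $h$ is, up to its sign, the field of the other terms. By Lemma~\ref{l:fix}, this is a copy of $X_k$ in which one input cannot be marked. In $\bethe{\cdot}$, single marks therefore have coefficient
\[
k\alpha_k(k-1)-(k-1)\alpha_kk=0 .
\]
Pairs of marks in a single term have coefficient
\[
k\alpha_k\binom{k-1}2-(k-1)\alpha_k\binom k2=-\frac{k(k-1)}2\,\alpha_k .
\]
For intervals $I_1,I_2$, the difference $\partial_1\partial_2X_k$ is the length of the part of $I_1\cap I_2$ lying below the other $k-2$ inputs. Its mean square is $\iint A(s,t)^2\,q(\max(s,t))^{k-2}\,ds\,dt$. Summing over $k$, these pairs contribute $-\iint\Gamma A$ to ${\cal D}(\chi)$.

\emph{Marks in two different terms of $X_0$.} When one input sweeps $I$, its term sweeps the part $I'$ of $I$ lying below the other $k-2$ inputs. For each sign, the intensity of marked terms with $s,t\in I'$ is
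\[
\sum_k\frac{k\alpha_k}2\,(k-1)\,q(\max(s,t))^{k-2}A(s,t)=\Gamma(s,t).
\]
Let the two terms be $u_1,u_2$, sweeping $I_1',I_2'$.

If their signs are opposite, $X_0$ is a constant plus $\min(h+u_1,u_2)$. The mixed difference is the length of $\{s\in I_1':\,s+h\in I_2'\}$. These pairs contribute $\EE\iint\Gamma(s,t)\Gamma(s+h,t+h)\,ds\,dt$.

If their signs are equal, then by the symmetry of $h$ we may take $X_0$ to be a constant plus $\min(u_1+u_2,h)$. The mixed difference is minus the length of $\{s\in I_1':\,h-s\in I_2'\}$. The two choices of sign compensate the factor $1/2$ for unordered pairs. These pairs contribute $\EE\iint\Gamma(s,t)\Gamma(h-s,h-t)\,ds\,dt$.

The sum of the three contributions is (\ref{dchi}).

\end{document}
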